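# Sparse Multi-Task Reinforcement Learning without Sparse MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse and low-rank multi-task reinforcement learning usually require every Bellman iterate to be structured. Calandriello, Lazaric and Restelli left open whether structure in the optimal value functions alone could be enough. We answer this question for a learner that draws states from an exploratory distribution and can simulate each of them repeatedly. Rewards and dynamics need not be linear or sparse. For $T$ tasks and $d$ features, a polynomial-time algorithm reaches average loss $\varepsilon$ with $\widetilde O(s(1+\log d/T)/\varepsilon^2)$ transitions per task when the optimal weights share $s$ features, and with $\widetilde O(s(1+d/T)/\varepsilon^2)$ when they have rank $s$. These are the rates of multi-task regression, up to factors polynomial in the horizon, the concentrability coefficient and the condition number of the features. The algorithm simulates some states about $\varepsilon^{-2}$ times, and we show that this exponent is a computational threshold. Two simulations per state suffice statistically, but with $\varepsilon^{-2+a}$ of them, for any $a>0$, no statistical query algorithm has polynomial complexity.

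## 1 Introduction

When transitions are expensive and features are many, a reinforcement learning (RL) agent has to rely on structure, and related tasks offer more of it than a single task. Calandriello, Lazaric and Restelli [4] exploit this by running LASSO, Group-LASSO or trace-norm regression inside fitted $Q$-iteration (FQI). Their analysis needs the Bellman operator to map linear functions to linear functions, and it needs the target of *every* iteration to be sparse or of low rank. Later work on sparse batch RL [11] and on shared representations [12] relies on similar closure conditions.

Closure is much stronger than the belief that motivates feature selection, which is that the *optimal* value functions are simple. To see the difference, take any sparse function $f$ and any dynamics, and define the reward as $f(x,a)-\gamma\mathbb E[\max_{a'}f(x',a')]$. Then $Q^*=f$, while the first target of FQI is as complicated as the dynamics. In Remark 2 after their Theorem 1, the authors of [4] suggest that their sparse MDP assumption might be relaxed toward sparsity of $Q^*$, and they leave this to future work.

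Without closure, the known results are mostly negative or computationally inefficient. A linear $Q^*$ is not enough with a generative model alone [25], or with a design that is merely well conditioned [24], and it can be hard to compute even when few samples suffice [15]. Concentrable data with one transition per state are not enough either [9]. Under a stronger coverage condition, the tournament of [26] succeeds at rate $\varepsilon^{-4}$ by enumerating the function class. Two transitions per state make the Bellman error estimable [2], but this error is not convex. The method of [18] for realizable $Q^*$ with resets is also inefficient. Recent efficient methods assume that the values of all policies are linear [27], or estimate occupancy ratios [22]. The closest positive results come from approximate linear programming [5], in its smoothed [6] and $\ell_1$-regularized [20] forms. These need no closure, but they do not provide the high-dimensional or multi-task rates of regression.

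In this paper we keep the feature of the sampling model of [4] that turns out to be decisive: the same state can be simulated more than once. We call the number of simulations of a state its *depth*. We drop both closure assumptions and add the concentrability condition that is standard for FQI [19].

- Section 3 treats one task. A convex program recovers an $s$-sparse $Q^*$ from $O(s\log d)$ states of depth $O(\varepsilon^{-2})$. Only an optimal policy has to be covered.
- Section 4 treats many tasks. A polynomial-time algorithm attains the regression rates for jointly sparse and for low-rank optimal weights.
- Section 5 shows that depth $\varepsilon^{-2+o(1)}$ is necessary for efficient statistical query algorithms.

To our knowledge, Section 4 gives the first such rates without a closure assumption, and Section 5 gives the first computational lower bound in terms of depth.

## 2 Preliminaries

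### 2.1 Multi-Task Reinforcement Learning

Task $t\in[T]$ is an MDP $(\mathcal X,\mathcal A,R_t,P_t,\gamma)$ with finitely many actions. Rewards lie in $[0,1]$ and may be random, with mean $R_t$. We write $z=(x,a)$ and $H=1/(1-\gamma)$, and we omit $t$ when discussing one task. The optimal values are $Q^*$ and $V^*=\max_aQ^*$, and $\pi^*$ is an optimal policy. For a policy $\pi$, let $P^\pi f(z)=\mathbb E[f(x',\pi(x'))\mid z]$.

We use $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences.

If $\pi$ is greedy for $f$ and $e=f-Q^*$, then $V^*(x)-Q^*(x,\pi(x))\le e(x,\pi(x))-e(x,\pi^*(x))$. Unrolling the Bellman equation of $\pi$ gives
$$0\le Q^*-Q^\pi\le\sum_{j\ge0}\gamma^{j+1}(P^\pi)^j(P^\pi+P^{\pi^*})|e|.\tag{1}$$

The learner knows features $\phi(z)\in\mathbb R^d$, and $f_w=\phi^\top w$.

**Assumption 1 (Realizability).** *For each task, $Q_t^*=f_{w_t^*}$. The matrix with columns $w_t^*$ is denoted $W^*\in\mathbb R^{d\times T}$.*

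### 2.2 Designs with Resampling

Each task has a sampling distribution $\mu$ on state-action pairs. A *record of depth $m$* consists of a pair $z\sim\mu$ and $m$ independent outcomes $(r_l,x'_l)$ of the generative model at $z$. It costs $m$ transitions. Our algorithms use only independent records.

**Assumption 2 (Concentrability).** *There is $C\ge1$ such that, in each task, $\mu P^{\pi_1}\cdots P^{\pi_j}\le C\mu$ for all $j\ge1$ and all policies $\pi_1,\dots,\pi_j$.*

By Jensen's inequality, this implies
$$\|P^{\pi_1}\cdots P^{\pi_j}f\|_{2,\mu}\le\sqrt C\,\|f\|_{2,\mu}.\tag{2}$$
We set $\Lambda=H\sqrt C$.

## 3 A Convex Program for Sparse Optimal Value Functions

We begin with one task. Draw $n$ records of depth $m$, and let $\widehat{\mathbb E}$ denote the average over them. For each record define
$$\widehat{\mathcal T}f(z)=\frac1m\sum_{l=1}^m\Big(r_l+\gamma\max_af(x'_l,a)\Big).$$
The estimator $\widehat w$ solves
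$$\min_w\ \widehat{\mathbb E}f_w+\lambda\|w\|_1\qquad\text{subject to}\qquad\widehat{\mathbb E}\big(\widehat{\mathcal T}f_w-f_w\big)_+^2\le\frac{H^2}m.\tag{3}$$
The residual is convex and piecewise linear in $w$, so (3) is a second-order cone program of polynomial size. It is a sampled relative of the programs in [6, 20]. Its analysis is also close in spirit to anchored regression [1].

**Assumption 3 (Restricted eigenvalues in $L_1$).** *The features satisfy $\|\phi\|_\infty\le1$. The support $J$ of $w^*$ has size $s\ge1$, and $\mathbb E_\mu|f_v|\ge\kappa\|v_J\|_2$ whenever $\|v\|_1\le8\|v_J\|_1$.*

**Theorem 1.** *Let Assumptions 1 and 3 hold, and suppose that $(1-\gamma)\sum_{j\ge0}\gamma^j\mu(P^{\pi^*})^j\le C\mu$. Take $\lambda=\kappa/(4\sqrt s)$ and*
$$n\ge c\,\frac{CH^2}{\kappa^2}\,s\log\frac{2d}\delta .$$
*For any $m\ge1$, with probability at least $1-\delta$ the program (3) has a solution, and every solution $\widehat w$ and its greedy policy $\widehat\pi$ satisfy*
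$$\|f_{\widehat w}-Q^*\|_{1,\mu}\le12H^2\sqrt{\frac Cm},\qquad\|Q^*-Q^{\widehat\pi}\|_\infty\le\frac{192H^3}\kappa\sqrt{\frac{sC}m}.$$

**Remark 1 (sample size).** The number of states does not depend on the accuracy. Estimating $Q^*$ within $\varepsilon$ takes $O(C^2H^6\kappa^{-2}s\log(d/\delta)/\varepsilon^2)$ transitions.

**Remark 2 (assumptions).** The coverage condition concerns only $\pi^*$ and follows from Assumption 2. If $\|f_v\|_{4,\mu}\le M\|f_v\|_{2,\mu}$ on the cone, Hölder's inequality gives $\|f_v\|_{1,\mu}\ge\|f_v\|_{2,\mu}/M^2$. Assumption 3 then follows from the usual restricted eigenvalue condition on that cone.

*Proof.* Let $\omega$ be the density of $(1-\gamma)\sum_j\gamma^j\mu(P^{\pi^*})^j$ with respect to $\mu$. Then $0\le\omega\le C$ and $\mathbb E\omega=1$. For a record, put
$$\xi=\widehat{\mathcal T}Q^*(z)-Q^*(z),\qquad g=\frac\gamma m\sum_l\phi(x_l',\pi^*(x_l'))-\phi(z),\qquad h_v=f_v(z)+2H\omega(z)(g^\top v)_+.$$

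The operator $(I-\gamma P^{\pi^*})^{-1}$ is positive and maps $(\gamma P^{\pi^*}-I)f_v$ to $-f_v$. Therefore
$$\mathbb E_\mu(f_v)_-\le H\,\mathbb E_\mu\big[\omega\,((\gamma P^{\pi^*}-I)f_v)_+\big]\le H\,\mathbb E[\omega\,(g^\top v)_+],$$
where the second step is Jensen's inequality given $z$. Since $|f_v|=f_v+2(f_v)_-$, we obtain
$$\mathbb E_\mu|f_v|\le\mathbb Eh_v.\tag{4}$$

We claim that with probability at least $1-\delta$,
$$\widehat{\mathbb E}\xi^2\le\frac{H^2}m,\qquad\widehat{\mathbb E}\omega^2\le2C,\qquad(\mathbb E-\widehat{\mathbb E})h_v\le\frac\lambda2\|v\|_1\quad\text{for all }v.\tag{5}$$
Hoeffding's lemma gives $\mathbb E\exp(m\xi^2/H^2)\le\sqrt2$, so the first inequality fails with probability at most $(\sqrt2/e)^n$. The second follows from $\omega^2\le C\omega$ and a Chernoff bound, except with probability $e^{-n/(3C)}$.

For the third, homogeneity lets us restrict to $\|v\|_1\le1$. We have $\|g\|_\infty\le2$ and $\mathbb E\omega^2\le C$. Symmetrization and contraction therefore bound the expected supremum by $cH\sqrt{C\log(2d)/n}$.

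We now use Bousquet's inequality [3, Theorem 12.5]. For functions bounded by $B$ with variance at most $\sigma^2$, it bounds the supremum, with probability $1-e^{-u}$, by a constant times the sum of its expectation, $\sigma\sqrt{u/n}$ and $Bu/n$. Here $B=5HC$ and $\sigma=5H\sqrt C$. Since $\kappa\le1$, the assumed value of $n$ proves (5).

On this event $w^*$ is feasible. Let $w=w^*+v$ be any feasible point whose objective is at most that of $w^*$. Replacing each maximizing action by $\pi^*$ shows that $\widehat{\mathcal T}f_w-f_w\ge\xi+g^\top v$. Hence $(\widehat{\mathbb E}(g^\top v)_+^2)^{1/2}\le2H/\sqrt m$, and Cauchy–Schwarz gives
$$2H\,\widehat{\mathbb E}[\omega(g^\top v)_+]\le\zeta:=6H^2\sqrt{C/m}.$$
Comparing objectives gives $\widehat{\mathbb E}f_v\le\lambda(2\|v_J\|_1-\|v\|_1)$. Together with (4) and (5), these bounds yield
$$\mathbb E_\mu|f_v|+\frac\lambda2\|v\|_1\le2\lambda\|v_J\|_1+\zeta.$$

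Inside the cone of Assumption 3, $2\lambda\|v_J\|_1\le\frac12\mathbb E_\mu|f_v|$. Outside it, $2\lambda\|v_J\|_1\le\frac\lambda4\|v\|_1$. In both cases
$$\tfrac12\mathbb E_\mu|f_v|+\tfrac\lambda4\|v\|_1\le\zeta.$$
The set of such $w$ is thus compact, so a solution exists, and the first bound holds. The second follows from (1) and $\|f_v\|_\infty\le\|v\|_1\le16\sqrt s\,\zeta/\kappa$. □

## 4 Multi-Task Asymmetric Q-Iteration

We now consider the two forms of shared structure studied in [4]. Each has a norm $\Omega$ and a complexity $\Gamma$.

| Structure of $W^*$ | $\Omega(W)$ | $\Gamma$ | $D=s\Gamma/T$ |
|---|---|---|---|
| at most $s$ non-zero rows | sum of the $\ell_2$ norms of the rows | $T+\log d$ | $s(1+\log d/T)$ |
| rank at most $s$ | trace norm | $T+d$ | $s(1+d/T)$ |

The quantity $D\ge1$ counts the degrees of freedom per task.

### 4.1 The Algorithm

The objective in (3) grows only linearly in the error, whereas multi-task penalties call for quadratic growth. We obtain such growth from an update that treats the two signs of the Bellman residual differently.

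Fix a task and a weight $w$, and let $\pi$ be greedy for $f_w$. Let $V(x)$ be $\max_af_w(x,a)$ clipped to $[0,H]$. Define
$$b(z)=R(z)+\gamma\mathbb E[V(x')\mid z]-f_w(z),\qquad\psi(x)=\phi(x,\pi(x))\,\mathbf 1\{\max_af_w(x,a)\ge0\}.$$
For a record and a real number $y$, set
$$F(y)=y_-\,\phi(z)+\Lambda^2y_+\big(\gamma\psi(x_1')-\phi(z)\big),\qquad G(w)=\mathbb E\,F(b(z)).\tag{6}$$

A step along $-G$ is a $Q$-learning step where $f_w$ exceeds its target. Where $f_w$ falls below its target, it is a residual-gradient step with weight $\Lambda^2$. Baird [2] mixes these two directions in a common proportion across states. Here the sign of the residual chooses between them. The map $G$ need not be a gradient. As in [14], what matters is its correlation with the parameter error.

Accurate estimates of $b_+$ and $b_-$ need deep records, while averaging over $z$ needs many records. Multilevel Monte Carlo [10, 13] provides both at a logarithmic cost. Let $\widehat b_j$ be the average of $r_l+\gamma V(x_l')-f_w(z)$ over the first $j$ outcomes of a record, and put $\widehat b_{1/2}=0$. A record of depth $2^\ell$ contributes
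$$Y_\ell=F(\widehat b_{2^\ell})-F(\widehat b_{2^{\ell-1}}).$$

**Algorithm 1 (Asymmetric $Q$-iteration).** The inputs are $K,\eta,\lambda$, a power of two $m$, and a multiple $N$ of $m$. Start from $W^0=0$. For $k=0,\dots,K-1$:

1. For each task $t$ and each $\ell=0,\dots,\log_2m$, draw $N2^{-\ell}$ fresh records of depth $2^\ell$, and average their contributions $Y_\ell$ at $w_t^k$. Column $t$ of $\widehat G$ is the sum of these averages over $\ell$.
2. Compute $\arg\min_W\frac12\|W-W^k+\eta\widehat G\|_F^2+\eta\lambda\,\Omega(W)$. This is soft thresholding of rows or of singular values.
3. Project each column onto the Euclidean ball of radius $H/\kappa$, with $\kappa$ as in Assumption 4 below. The result is $W^{k+1}$.

Return the greedy policies $\pi_t$ of the columns of $W^K$.

### 4.2 Theoretical Analysis

**Assumption 4 (Sub-Gaussian design).** *The features are scaled so that, for each task and each unit vector $u$, $\mathbb E_\mu\exp(f_u^2)\le2$ and $\mathbb E_\mu f_u^2\ge\kappa^2$.*

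It follows that $\kappa\|v\|_2\le\|f_v\|_{2,\mu}\le\|v\|_2$ and $\|w_t^*\|_2\le H/\kappa$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, let $W^*$ have either structure in the table, and let $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with*
$$\eta=\frac1{10C\Lambda^2},\qquad K=\Big\lceil\frac{40C\Lambda^4}{\kappa^2}\log\frac{4\Lambda H}{\kappa\varepsilon}\Big\rceil,\qquad m\ge\frac{48^2C\Lambda^{10}H^2}{\kappa^4\varepsilon^2},$$
$$N\ge c_2\,\iota^4\,\frac{mD}{\kappa^2},\qquad\lambda=c_1\,\iota^2\,\frac{\Lambda^2H}\kappa\sqrt{\frac\Gamma N},$$
*where $\iota=\log(4CKTN/\delta)$ and $c_1,c_2$ are suitable absolute constants. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\|Q_t^*-Q_t^{\pi_t}\|_{2,\mu_t}^2\le\varepsilon^2.$$
*For the smallest admissible $m$ and $N$, the number of transitions per task is*
$$KN(1+\log_2m)=\mathrm{poly}(C,H,1/\kappa)\cdot\widetilde O(D/\varepsilon^2).$$
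*The running time is polynomial in this number, $d$, $T$ and $|\mathcal A|$.*

**Remark 1 (comparison with GL-FQI and FL-FQI).** The notation $\widetilde O$ hides logarithms of $C,H,T,D,1/\kappa,1/\varepsilon$ and $1/\delta$. Up to logarithms, $D/\varepsilon^2$ is the minimax sample size of the corresponding regression problem [17, 21]. For joint sparsity, the bound in [4] has $(\log d)^{3/2+a}/\sqrt T$, with $a>0$, where ours has $\log d/T$. For low rank, both bounds have $s(1+d/T)$. The proof in [4] uses low rank of every target matrix, whereas Theorem 2 uses it only for $W^*$. We need no task diversity or incoherence.

**Remark 2 (assumptions).** Assumption 2 does not appear in [4]. Once closure is dropped, some condition of this kind is needed [24, 25]. Assumption 4 concerns the population covariance, so it allows far fewer than $d$ samples per task. The polynomial in the theorem is $C^9H^{16}\kappa^{-8}$, and we do not expect it to be tight.

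The proof rests on the following contraction property.

**Lemma 1.** *Under Assumptions 1, 2 and 4, every $w\in\mathbb R^d$ satisfies*
$$\|w-\eta G(w)-w^*\|_2\le(1-\theta)\|w-w^*\|_2,\qquad\theta=\frac{\eta\kappa^2}{4\Lambda^2}.$$

*Proof.* Put $v=w-w^*$ and $e=f_v$. Norms of functions are in $L_2(\mu)$. We first show that
$$-e_-(x,\pi^*(x))\le V(x)-V^*(x)\le\psi(x)^\top v\le e_+(x,\pi(x)).\tag{7}$$
For the left inequality, $\max_af_w(x,a)\ge V^*(x)-e_-(x,\pi^*(x))$. The right side is at most $H$, so the inequality survives clipping. For the middle one, if $\max_af_w(x,a)\ge0$, then $V(x)\le f_w(x,\pi(x))\le V^*(x)+\psi(x)^\top v$. Otherwise $V(x)=0\le V^*(x)$ and $\psi(x)=0$. The last inequality follows from the definition of $\psi$.

The Bellman equation gives
$$e=\gamma\mathbb E[V(x')-V^*(x')\mid z]-b.\tag{8}$$
By (7), it follows that $e_-\le\gamma P^{\pi^*}e_-+b_+$ and $e_+\le\gamma P^\pi e_++b_-$. Iterating these inequalities and applying (2), we find
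$$\|e_-\|\le\Lambda\|b_+\|,\qquad\|\gamma P^{\pi^*}e_-\|\le\Lambda\|b_+\|,\qquad\|e_+\|\le\Lambda\|b_-\|.$$
Let $\mathcal E=\|b_-\|^2+\Lambda^2\|b_+\|^2$. Then $\kappa^2\|v\|_2^2\le\|e\|^2\le\Lambda^2\mathcal E$.

Equations (7) and (8) also give $e\ge-b-\gamma P^{\pi^*}e_-$ and $\gamma\mathbb E[\psi(x')^\top v\mid z]-e\ge b$. Multiply the first inequality by $b_-$ and the second by $\Lambda^2b_+$, add them, and integrate:
$$G(w)^\top v\ge\|b_-\|^2-\Lambda\|b_-\|\|b_+\|+\Lambda^2\|b_+\|^2\ge\mathcal E/2.$$

For a unit vector $u$, Assumption 2 gives $\mathbb E(\psi(x')^\top u)^2\le C$. Hence $u^\top G(w)\le\|b_-\|+2\sqrt C\Lambda^2\|b_+\|$, and so $\|G(w)\|_2^2\le5C\Lambda^2\mathcal E$. Therefore
$$\|v-\eta G(w)\|_2^2\le\|v\|_2^2-\eta\mathcal E+5C\Lambda^2\eta^2\mathcal E=\|v\|_2^2-\frac{\eta\mathcal E}2\le(1-2\theta)\|v\|_2^2.\qquad\square$$

*Proof of Theorem 2.* Condition on $W^k$, and let $G$ be the matrix with columns $G_t(w_t^k)$. We use standard properties of the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ and of nets [23, Chapters 2 and 4].

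*Bias.* For a unit vector $u$, let $S_u=\Lambda^2(2|\phi(z)^\top u|+|\psi(x_1')^\top u|)$. Then
$$|u^\top(F(y)-F(y'))|\le|y-y'|\,S_u,\qquad(\mathbb ES_u^2)^{1/2}\le3\Lambda^2\sqrt C.$$
The means of the levels telescope to $\mathbb EF(\widehat b_m)$. The targets $r_l+\gamma V(x_l')$ lie in $[0,H]$, so $\mathbb E(\widehat b_m-b)^2\le H^2/(4m)$. By Cauchy–Schwarz, every column of $\mathbb E\widehat G-G$ has norm at most $2\Lambda^2H\sqrt{C/m}$.

*Truncation.* Assumptions 2 and 4 give $\Pr(|\psi(x_1')^\top u|>y)\le2Ce^{-y^2}$. Thus $\|S_u\|_{\psi_2}\le c\Lambda^2\sqrt\iota$. The variable $\xi_\ell=|\widehat b_{2^\ell}-\widehat b_{2^{\ell-1}}|$ satisfies
$$\|\xi_\ell\|_{\psi_2}\le c(H/\kappa)2^{-\ell/2}.$$
For $\ell\ge1$ this is Hoeffding's inequality given $z$. For $\ell=0$ it follows from $\xi_0\le H+|f_w(z)|$ and $\|w\|_2\le H/\kappa$.

For the analysis, replace $Y_\ell$ by zero whenever $\xi_\ell>c\sqrt\iota(H/\kappa)2^{-\ell/2}$. For a suitable $c$, this event has probability at most $e^{-2\iota}$. The algorithm draws at most $2KTN$ records, so with probability at least $1-\delta/2$ no replacement ever occurs. By Cauchy–Schwarz, replacement shifts the mean of each column by at most $c\Lambda^2\sqrt\iota H/(\kappa N)$.

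*Noise.* Let $\Xi$ be the truncated estimate minus its mean. For fixed $U$ with $\|U\|_F=1$, the variable $\langle U,\Xi\rangle$ is a sum of independent centered sub-Gaussian terms. Consequently
$$\|\langle U,\Xi\rangle\|_{\psi_2}^2\le c\sum_{\ell=0}^{\log_2m}\frac{\Lambda^4\iota^2(H/\kappa)^22^{-\ell}}{N2^{-\ell}}\le c\,\frac{\Lambda^4H^2\iota^3}{\kappa^2N}.$$
The dual norm $\Omega^\circ(\Xi)$ is the largest row norm in the sparse case and the operator norm in the low-rank case. It is at most twice the maximum of $\langle U,\Xi\rangle$ over a net of such matrices, of size $d\,5^T$ or $9^{d+T}$ respectively. For suitable $c_1$, a union bound shows that $\Omega^\circ(\Xi)\le\lambda$ in all $K$ iterations, with probability at least $1-\delta/2$.

*Thresholding.* If $\Omega^\circ(\Xi)\le\lambda$, there is a subgradient $Z\in\partial\Omega(W^*)$ with
$$\|\Xi+\lambda Z\|_F\le3\lambda\sqrt s.$$
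In the sparse case, use the normalized rows of $W^*$ on its support and the rows of $-\Xi/\lambda$ elsewhere. In the low-rank case, let $W^*=U_1\Sigma U_2^\top$ be a compact singular value decomposition, and put $\Pi_i=U_iU_i^\top$. Take
$$Z=U_1U_2^\top-(I-\Pi_1)\Xi(I-\Pi_2)/\lambda.$$
Then $\Xi+\lambda Z=\lambda U_1U_2^\top+\Pi_1\Xi+(I-\Pi_1)\Xi\Pi_2$, and each term has Frobenius norm at most $\lambda\sqrt s$.

The thresholding map is non-expansive and sends $W^*+\eta\lambda Z$ to $W^*$. The projection is non-expansive and fixes $W^*$. With $a_k=\|W^k-W^*\|_F/\sqrt T$, Lemma 1 therefore gives
$$a_{k+1}\le(1-\theta)a_k+\eta\zeta,\qquad\zeta=2\Lambda^2H\sqrt{\frac Cm}+c\,\iota^2\frac{\Lambda^2H}\kappa\sqrt{\frac DN}.\tag{9}$$
For suitable $c_2$ we have $\zeta\le3\Lambda^2H\sqrt{C/m}$. Since $a_0\le H/\kappa$,
$$a_K\le e^{-\theta K}\frac H\kappa+\frac{4\Lambda^2\zeta}{\kappa^2}\le\frac\varepsilon{2\Lambda}.$$
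Finally, (1) and (2) give $\|Q_t^*-Q_t^{\pi_t}\|_{2,\mu_t}\le2\Lambda\|w_t^K-w_t^*\|_2$. Squaring and averaging over tasks completes the proof. □

## 5 The Depth of the Design

Both algorithms simulate some states on the order of $\varepsilon^{-2}$ times. This may look wasteful, since the product of two independent residuals is already an unbiased estimate of the squared Bellman residual. We show that the extra depth is needed for efficient computation, even for one task.

### 5.1 A Lower Bound for Statistical Queries

We use the statistical query model [16]. A *query of depth $m$* is a measurable function of a record of depth $m$, with values in $[-1,1]$. An oracle of tolerance $\tau$ returns its expectation up to an arbitrary error of at most $\tau$. The algorithm may be adaptive and randomized, and it may output any stationary policy.

**Theorem 3.** *For every $\gamma\in(0,1)$ and integer $k\ge1$, there are constants $s,A,C,d_0$ with the following property. Let $d\ge d_0$, and let $\varepsilon>0$ and $m\ge1$ satisfy $16\varepsilon\sqrt m\le\gamma$. There is a family of MDPs with $A$ actions, $d$ features and $s$-sparse $Q^*$, satisfying Assumptions 1–4 with $\kappa=1/3$, such that every algorithm making at most $d^{k/2}$ queries of depth $m$ and tolerance*
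$$\tau\ge\max\Big\{d^{-k/4},\ 4\Big(\frac{16\varepsilon\sqrt m}\gamma\Big)^{k+1}\Big\}$$
*has $\mathbb E\|Q^*-Q^{\widehat\pi}\|_{1,\mu}\ge\varepsilon$ for some member of the family and some valid oracle.*

**Remark 1 (the threshold).** Suppose $m\le\varepsilon^{-2+a}$ for a fixed $a>0$, and take $d=\lceil1/\varepsilon\rceil$. A successful algorithm needs more than $\varepsilon^{-k/2}$ queries or tolerance $O(\varepsilon^{k\min(1/4,\,a/2)})$. Since $k$ is arbitrary, the number of queries and $1/\tau$ cannot both be bounded by $\mathrm{poly}(d,1/\varepsilon)$ times any function of $s,A,C,\gamma$.

At depth $O(\varepsilon^{-2})$, the same model does admit a polynomial algorithm. Query the $d$ coordinates of $\mathbb EF(\widehat b_m)$ and apply the projected update without thresholding. For bounded features, the queried functions have polynomial range. Lemma 1 and the bias bound then show that $Kd$ queries of inverse-polynomial tolerance suffice. Thus the exponent 2 is sharp.

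**Remark 2 (scope).** The obstacle is computational. The family contains at most $d^s$ candidates for $Q^*$, so exhaustive Bellman residual minimization succeeds with $\mathrm{poly}(\log d,1/\varepsilon)$ records of depth two. The theorem concerns statistical queries on states drawn from $\mu$. It does not cover a learner that chooses its own states.

### 5.2 The Construction

We hide the relevant features behind $k$-wise independent distributions, as in planted constraint satisfaction [8]. We also match moments, as in [7], so that repeated rewards reveal little.

Let $p$ be a large multiple of 4, depending only on $k$ and $\gamma$. The action set $\mathcal A$ is a subgroup of $\{\pm1\}^p$, of size at most $2(p+1)^k$, whose uniform distribution has $k$-wise independent unbiased coordinates. To construct it, take the least $r$ with $2^r>(p+1)^k$. Greedily choose $p$ vectors in $\mathbb F_2^r$ such that any $k$ are linearly independent. Evaluate all linear forms on these vectors and write the results as signs.

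A Hamming ball of radius $p/4$ covers at most a fraction $e^{-p/8}$ of the cube. For large $p$, some point is therefore farther than $p/4$ from $\mathcal A$. Flipping a coordinate changes this distance by at most one. So for each $h\in\{0,\dots,p/4\}$ there is a coset $\mathcal A_h$ at distance exactly $h$ from $\mathcal A$.

Let $g_h$ be the density of the uniform law on $\mathcal A_h$ relative to the uniform law on the cube. By $k$-wise independence, $g_h-1$ has no Fourier terms of degree at most $k$.

For $y\in\{\pm1\}^p$ with coordinate average $\bar y$, define
$$\rho(y,h)=\bar y+\gamma\Big(\frac{2h}p-\frac14\Big),\qquad|\rho|\le\frac54.$$
Fix distinct numbers $t_0,\dots,t_k\in[-\gamma/8,\gamma/8]$, and let $\nu_i=\frac1{k+1}\sum_jt_j^i$.

**Lemma 2.** *For large $p$, there are distributions $q(\cdot\mid y)$ on $\{0,\dots,p/4\}$ such that*
$$\Delta_i(y)=\sum_hq(h\mid y)\rho(y,h)^i-\nu_i$$
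*has no Fourier terms of degree at most $k$, for each $i\le k$.*

*Proof.* Let $B=\{y:|\bar y|>\gamma/8\}$. For uniform $y$, $\Pr(B)\le2e^{-p\gamma^2/128}$. On $B$, set $h=0$.

For $1\le i\le k$, we seek a polynomial $P_i$ of degree at most $k$ such that
$$\mathbf 1_B\,(\rho(y,0)^i-\nu_i)+\mathbf 1_{B^c}P_i(y)$$
is orthogonal to all characters of degree at most $k$. This is a square linear system of size at most $(p+1)^k$. Its matrix differs from the identity by at most $\Pr(B)$ in each entry. Its right side has entries of size at most $(2^k+1)\Pr(B)$. For large $p$ it has a solution with
$$\|P_i\|_\infty\le2(p+1)^k(2^k+1)\Pr(B),$$
and this bound tends to zero as $p$ grows.

For $y\notin B$, choose $h_0,\dots,h_k$ with $|\rho(y,h_j)-t_j|\le2/p$. This is possible because $\gamma(2h/p-1/4)$ runs through $[-\gamma/4,\gamma/4]$ in steps of $2\gamma/p$. Solve the Vandermonde system for weights on the nodes $\rho(y,h_j)$ with total mass one and moments $\nu_i+P_i(y)$. As $p$ grows, these weights converge to $1/(k+1)$, uniformly in $y\notin B$. They are therefore positive for large $p$, and they define $q(\cdot\mid y)$. □

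*States and features.* A state is $(x,u)\in\{\pm1\}^{d-1}\times[0,1)$. Arrange the first $pL$ coordinates of $x$ in $p$ blocks of length $L=\lfloor(d-1)/p\rfloor$. Let $a\cdot x$ be obtained by multiplying block $i$ by $a_i$. The features are $\phi=\frac12(1,a\cdot x)$, and $\mu$ is uniform. Khintchine's inequality and the sub-Gaussian bound for Rademacher sums give the feature conditions of Assumptions 3 and 4 with $\kappa=1/3$.

*Rewards and dynamics.* An instance is indexed by a key $J=(j_1,\dots,j_p)\in[L]^p$ and a positive integer $M$. Write $x_J=(x_{i,j_i})_{i\le p}$ and $y=(a\cdot x)_J$. Set $\beta=4\varepsilon/\gamma$, so that $16\beta^2m\le1$.

Consider the following law for a pair $(h,x')$. First draw $h\sim q(\cdot\mid y)$, and then draw $x'$ uniformly subject to $x'_J\in\mathcal A_h$. For each $(x,a)$, partition $[0,1)$ into intervals whose lengths are the probabilities of these finitely many outcomes.

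At $(x,u,a)$, the MDP selects the pair $(h,x')$ whose interval contains $Mu\bmod1$. The next state is $(x',u')$, with $u'$ fresh and uniform. The reward is an independent Bernoulli variable with mean $\frac12+\beta\rho(y,h)$. In particular, all simulations within a record share the same $h$ and $x'$.

**Lemma 3.** *Every instance satisfies Assumption 2 with $C=2^p|\mathcal A|$, and*
$$Q^*(x,u,a)=c_0+\beta\bar y,\qquad c_0=H\Big(\frac12+\frac{3\gamma\beta}4\Big).$$
*Thus $Q^*$ is linear with $s=p+1$ non-zero weights.*

*Proof.* The vector $x'_J$ is at distance $h$ from $\mathcal A$. The proposed function therefore has maximum $c_0+\beta(1-2h/p)$ at the next state. Its Bellman backup is
$$\frac12+\beta\rho(y,h)+\gamma c_0+\gamma\beta\Big(1-\frac{2h}p\Big)=c_0+\beta\bar y,$$
so it equals $Q^*$.

Starting from $\mu$, at every step $u$ is uniform and independent of $x$. For fixed $(x,a)$ and uniform $u$, the density of $x'$ is at most $2^p/|\mathcal A|$. If the action depends on $u$, summing over actions bounds this density by $2^p$. The choice of the next action contributes a further factor of at most $|\mathcal A|$. □

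### 5.3 Theoretical Analysis

*Proof of Theorem 3.* Let $\mathbb P_J$ be the law of a record when $(h,x')$ is drawn from the law above independently of $u$. For bounded measurable $\Psi$ and an interval $I$,
$$\int_0^1\Psi(u)\mathbf 1\{Mu\bmod1\in I\}\,du\longrightarrow|I|\int_0^1\Psi(u)\,du\qquad(M\to\infty).$$
This is immediate for step functions and extends by approximation in $L_1$. Hence the expectation of any fixed query in instance $(J,M)$ converges to its expectation under $\mathbb P_J$.

*Likelihood ratios.* Encode the rewards as signs $\sigma_1,\dots,\sigma_m$. Take as reference the law under which all observed variables are independent and uniform, with $x'$ counted once. Norms and inner products below refer to this law. The density of $\mathbb P_J$ is
$$\mathcal L_J=\sum_hq(h\mid y)\,g_h(x'_J)\prod_{l=1}^m\big(1+2\beta\rho(y,h)\sigma_l\big).$$
Define a law $\mathbb P_0$, independent of the key, by the density
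$$\mathcal L_0=\frac1{k+1}\sum_{j=0}^k\prod_{l=1}^m(1+2\beta t_j\sigma_l).$$
Let $\mathsf e_i(\sigma)$ be the elementary symmetric polynomials. They are orthogonal, with squared norms $\binom mi$. Expanding the products gives $\mathcal L_J-\mathcal L_0=\mathcal F_J+\mathcal R_J$, where
$$\mathcal F_J=\sum_hq(h\mid y)(g_h(x'_J)-1)\prod_l\big(1+2\beta\rho(y,h)\sigma_l\big)+\sum_{i\le k}(2\beta)^i\Delta_i(y)\mathsf e_i(\sigma),$$
$$\mathcal R_J=\sum_{i>k}(2\beta)^i\Delta_i(y)\mathsf e_i(\sigma).$$

*The remainder is small for every key.* Since $|\Delta_i|\le2^i$ and $16\beta^2m\le1$,
$$\|\mathcal R_J\|^2\le\sum_{i>k}\frac{(16\beta^2m)^i}{i!}\le(16\beta^2m)^{k+1}\le\frac{\tau^2}{16}.\tag{10}$$

*A query detects $\mathcal F_J$ for few keys.* Each product over rewards has squared norm at most $(1+16\beta^2)^m\le e$, and $g_h\le2^p$. Therefore
$$\|\mathcal F_J\|\le\|\mathcal L_J\|+\|\mathcal L_0\|+1\le2^{p+2}.$$

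Expand $\mathcal F_J$ in characters of $(x_J,x'_J)$. The coefficients are functions of $(a,\sigma)$ and do not depend on $J$. For $S\subseteq[p]$, let $\mathcal F_{S,J}$ collect the characters that involve exactly the blocks in $S$. By Lemma 2 and the Fourier property of $g_h-1$, this component vanishes unless $|S|>k$.

The function $\mathcal F_{S,J}$ depends on the key only through $(j_i)_{i\in S}$. Different values of this tuple give orthogonal functions of equal norm. For any query $\Psi$, Bessel's inequality therefore gives
$$\mathbb E_J\langle\Psi,\mathcal F_{S,J}\rangle^2\le2^{2p+4}L^{-|S|},$$
where $J$ is uniform. Summing over $S$ by Minkowski's inequality and applying Chebyshev's inequality, we obtain
$$\Pr_J\big(|\langle\Psi,\mathcal F_J\rangle|>\tau/4\big)\le\frac{2^{4p+8}}{\tau^2L^{k+1}}.\tag{11}$$

*The oracle.* Fix the algorithm's random seed, and answer its queries by their expectations under $\mathbb P_0$. This produces a list of queries and a policy $\pi$ that do not depend on $J$. Call a key *exposed* if, for some query on the list, the expectations under $\mathbb P_J$ and $\mathbb P_0$ differ by more than $\tau/2$.

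By (10) and (11), the fraction of exposed keys is at most $2^{4p+8}d^k/L^{k+1}$. This is at most $1/32$ for large $d$. Use the oracle that gives the $\mathbb P_0$ answer whenever it is valid, and the exact answer otherwise. For an unexposed key and all sufficiently large $M$, the algorithm then outputs $\pi$.

*The loss.* Starting from $\mu$, the next vector $x'$ has density $g(x'_J)$, where $g$ is a mixture of the $g_h$ that depends on neither $J$ nor $M$. By Lemma 3,
$$\|Q^*-Q^\pi\|_{1,\mu}\ge\gamma\beta Y_J,\qquad Y_J=\mathbb E\Big[1-\frac{2h}p-\frac1p\sum_i\pi_i(x',u')\,x'_{i,j_i}\Big]\in[0,2].$$
Here $1-2h/p\ge1/2$.

The function $y\mapsto g(y)y_i$ has mean zero, and its Fourier coefficients have size at most one. Averaging a non-constant character of $x'_J$ over $J$ gives a product of block means of $x'$. For uniform $x'$, this product has expected absolute value at most $L^{-1/2}$. Thus, for large $d$,
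$$\mathbb E_JY_J\ge\frac12-\frac{2^p}{\sqrt L}\ge\frac38.$$

Discarding the exposed keys loses at most $2/32$ from this average. By Fatou's lemma, the loss averaged over seeds and keys has limit inferior at least $5\gamma\beta/16$ as $M\to\infty$. This exceeds $\gamma\beta/4=\varepsilon$, so some instance has expected loss at least $\varepsilon$. □

## 6 Conclusions

Given an exploratory distribution whose states can be resampled, sparsity or low rank of the optimal value functions is enough to obtain the rates of multi-task regression in polynomial time. The Bellman iterates need no structure. Efficient statistical query algorithms, however, require depth $\varepsilon^{-2+o(1)}$, far beyond the two samples that make the Bellman error estimable.

Three questions remain open. The optimal dependence on $C$ and $H$ is unknown. We do not know whether coverage of the optimal policies alone suffices in Theorem 2, as it does in Theorem 1. It would also be useful to derive the depth threshold from a standard cryptographic assumption.
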